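\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ai}{\mathfrak a}
\newcommand{\ee}{\mathfrak e}
\newcommand{\hh}{\mathfrak h}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\par\nopagebreak\smallskip}

\begin{document}
\title{\textbf{Edge Universality of High-dimensional Multivariate Kendall-$\tau$ under Sharp Tail Conditions}}
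\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the largest eigenvalues of the multivariate Kendall-$\tau$ matrix $K_n$ when $p/n\to y\in(0,\infty)$. For i.i.d.\ components, let $k=\lceil(1+y^{-1/2})/2\rceil$. Outside a countable set of ratios $y$, the top eigenvalues of $pK_n$ stay at the Mar\v{c}enko--Pastur edge and have Airy gaps if and only if the tail of a component is $o(u^{-2-2/k})$. The Tracy--Widom law with a deterministic centering at the edge holds if and only if the tail is $o(u^{-\alpha})$, where $\alpha=4$ for $y>1$, $\alpha=3$ for $1/9<y<1$, and $\alpha=8/3$ for $y<1/9$. For tail indices between $2+2/k$ and $8/3$ the fluctuations are Gaussian, with an explicit variance. The Airy and Tracy--Widom limits extend to the independent component model with a general covariance matrix. This proves a conjecture of Wu for the upper edge. No symmetry of the components is assumed.
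\end{abstract}

\section{Introduction}
\subsection{Background}

The multivariate Kendall-$\tau$ matrix of Choi and Marden \cite{CM} averages the projections onto the pairwise differences of a sample. It serves as a robust replacement for the sample covariance matrix in principal component analysis \cite{HL}. For independent components with four moments, Wu \cite{Wu} showed that the two matrices have the same limiting spectral distribution. That paper conjectures a Tracy--Widom law at the edge, expects the proof to need stronger assumptions, and asks separately what happens without a fourth moment.

The robustness of $K_n$ in this model has to be judged at the edge. The sample covariance matrix already has its usual limiting distribution under two moments \cite{Sil}. It is the largest eigenvalue that breaks down: the Tracy--Widom law holds exactly when the tail of the entries is $o(u^{-4})$ \cite{DY18}. We find the corresponding exact condition for $K_n$. For i.i.d.\ components, Kendall's $\tau$ gains nothing when $y>1$. It tolerates heavier tails when $y<1$, and the tail exponent needed for its top eigenvalue gaps decreases to $2$ as $y\to0$.

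The closest earlier work is that of Li, Lin, Liu, Xie and Zhao \cite{LLLXZ} on sample correlation matrices with i.i.d.\ entries. They showed that outliers come from collisions of large entries, and found critical exponents of the form $2+2/k$. Their results are of first order and do not describe fluctuations at the edge. Bao, Lee and Xu \cite{BLX} found a transition from Tracy--Widom to Gaussian fluctuations at tail index $8/3$ for the \emph{smallest} eigenvalue of a sample covariance matrix. Tracy--Widom laws are also known for light-tailed correlation matrices \cite{PY}, for columns with strongly concentrated quadratic forms \cite{CL,QF}, and for the matrix of coordinatewise Kendall correlations \cite{Bao}, which is a different object. We know of no earlier result on the edge fluctuations of $K_n$.

Our proof compares $K_n$ with a matrix that has a Gaussian component, a strategy used for heavy tails in \cite{ALY,BLX}. It borrows the self-consistent comparison of \cite{KY} and the idea of regularized eigenvalues from \cite{LLM}. Three further ingredients are needed. A matching of mixed moments makes the normalizing weights independent of the Gaussian component. A congruence turns the observations with huge entries into a population covariance. Finally, a short trace inequality controls collisions for an arbitrary covariance matrix.

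\subsection{Notation and Preliminaries}

Let $\xi$ be a fixed real random variable with mean $0$ and variance $1$, and put $\bar F(u)=\PP(|\xi|>u)$. We use the tail conditions
\[
(\mathrm T_\alpha)\qquad u^\alpha\bar F(u)\to0\quad\text{as }u\to\infty .
\]
The observations are $X_i=\mu+A(\xi_{1i},\dots,\xi_{pi})^T$, $1\le i\le n$. Here the $\xi_{ai}$ are independent copies of $\xi$, the $p\times p$ matrix $A$ is deterministic, and $p/n\to y\in(0,\infty)$. With $0/0=0$, set
\[
K_n=\frac{2}{n(n-1)}\sum_{i<j}\frac{(X_i-X_j)(X_i-X_j)^T}{|X_i-X_j|^2}.
\]
Let $\Sigma=AA^T$. Since $K_n$ is scale invariant, we normalize $\tr\Sigma=p$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $pK_n$, and $\lambda_j(H)$ for those of another symmetric matrix $H$. The matrix in \cite{Wu} is $pK_n/2$.

We assume the usual regularity of the upper edge, which holds for $\Sigma=I$.

\medskip\noindent\textbf{Assumption A.} The norm $\|\Sigma^{-1}\|$ is bounded, $\|\Sigma\|\to\ell<\infty$, and the empirical spectral distribution (ESD) of $\Sigma$ converges to a law $\nu$. The strictly convex function
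\[
\psi(x)=\frac1x+y\int\frac{\tau}{1-x\tau}\,d\nu(\tau)
\]
has a critical point $x_+\in(0,1/\ell)$.

\medskip\noindent Define
\[
\lambda_+=\psi(x_+),\qquad \sigma=\Big(\frac{\psi''(x_+)}2\Big)^{1/3},\qquad
\lambda_{+,n}=\min_{0<x<1/\|\Sigma\|}\Big\{\frac1x+\frac1n\tr\frac{\Sigma}{I-x\Sigma}\Big\},
\]
\begin{equation}\label{kappa}
\kappa=\frac{\lambda_+(1-x_+\ell)}{2y},\qquad k=\lceil\kappa\rceil .
\end{equation}

\noindent\textbf{Notation.}
\begin{itemize}
\item $\ai_1>\ai_2>\cdots$ is the Airy$_1$ point process, so $\ai_1$ has the Tracy--Widom law $TW_1$. The integer $m\ge1$ is fixed and arbitrary.
\item $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean, spectral and Frobenius norms. The $i$th column of $M$ is $M_i$.
\item An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $U\prec b$ if $|U|\le n^\gamma b$ w.o.p.\ for every $\gamma>0$.
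\item $W,W^1,W^2,W^3$ are independent matrices with i.i.d.\ standard Gaussian entries.
\end{itemize}

\section{Main Results}

\begin{theorem}[Phase diagram in the i.i.d.\ case]\label{thm1}
Let $\Sigma=I$, so that
\[
\lambda_+=(1+\sqrt y)^2,\qquad \sigma=y^{-1/6}(1+\sqrt y)^{4/3},\qquad k=\lceil(1+y^{-1/2})/2\rceil .
\]
Suppose that $y^{-1/2}$ is not an odd integer.
\begin{enumerate}
\item[(a)] We have $\lambda_1\to\lambda_+$ in probability if and only if $(\mathrm T_{2+2/k})$ holds. In that case
\begin{equation}\label{gaps}
\sigma^{-1}n^{2/3}(\lambda_j-\lambda_{j+1})_{j\le m}\Rightarrow(\ai_j-\ai_{j+1})_{j\le m}.
\end{equation}
\item[(b)] There are constants $c_n\to\lambda_+$ with $\sigma^{-1}n^{2/3}(\lambda_1-c_n)\Rightarrow TW_1$ if and only if $(\mathrm T_{\alpha(y)})$ holds, where
\[
\alpha(y)=\begin{cases}4,&y>1,\\ 3,&1/9<y<1,\\ 8/3,&y<1/9.\end{cases}
\]
\item[(c)] Suppose $u^\alpha\bar F(u)\to c_*\in(0,\infty)$ with $2+2/k<\alpha\le8/3$. Then there are constants $c_n\to\lambda_+$ such that
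\[
n^{\alpha/4}(\lambda_j-c_n)_{j\le m}\Rightarrow\big(v\mathcal N+\mathbf 1_{\{\alpha=8/3\}}\,\sigma\ai_j\big)_{j\le m}.
\]
Here $\mathcal N$ is standard normal and independent of $\ai$, and
\begin{equation}\label{fdef}
v^2=\frac{c_*\alpha}{2}\,y^{1-\alpha/2}\int_0^\infty\frac{f(x)^2}{x^{1+\alpha/2}}\,dx,\qquad
f(x)=\frac{\lambda_+\sqrt y\,x^2}{(2+x)\big(2+(1-\sqrt y)x\big)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
An observation dominated by its $a$th coordinate adds about $2y\,e_ae_a^T$ to $pK_n$, however large that coordinate is. It takes $k$ such observations with the same $a$ to create an outlier, and $(\mathrm T_{2+2/k})$ rules this out. Each such observation also moves the edge by order $1/n$. Condition $(\mathrm T_{8/3})$ makes the total displacement fluctuate by $o(n^{-2/3})$.
\end{remark}

\begin{theorem}[General model with independent components]\label{thm2}
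Let Assumption A hold, and let $k$ be given by \eqref{kappa}.
\begin{enumerate}
\item[(a)] Under $(\mathrm T_{2+2/k})$, we have $\lambda_1\to\lambda_+$ in probability, and \eqref{gaps} holds.
\item[(b)] Under $(\mathrm T_{2+2/k})$ and $(\mathrm T_{8/3})$, there are constants $c_n\to\lambda_+$ such that
\[
\sigma^{-1}n^{2/3}(\lambda_j-c_n)_{j\le m}\Rightarrow(\ai_j)_{j\le m}.
\]
If also $\E|\xi|^{\alpha}<\infty$ for some $\alpha>10/3$, one can take $c_n=\lambda_{+,n}$.
\item[(c)] Suppose that $A^TA$ is diagonal, $\ell=\max\operatorname{supp}\nu$, and $\kappa$ is not an integer. If $(\mathrm T_{2+2/k})$ fails, then $\limsup_n\PP(\lambda_1>\lambda_++c)>0$ for some $c>0$.
\end{enumerate}
\end{theorem}

A finite fourth moment implies all the tail and moment conditions in (b). Thus the conjecture of \cite{Wu} holds at a regular upper edge under the moment assumption of that paper.

\section{Proofs}
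\subsection{Auxiliary Lemmas}

The first three lemmas are taken from the literature.

\begin{lemma}[Wishart matrices, \cite{LS}]\label{wish}
Suppose $\|\Sigma^{-1}\|$ is bounded, the ESD of $\Sigma$ converges to $\nu$, and $\psi$ has a critical point $x_+>0$ with $x_+\limsup\|\Sigma\|<1$. The trace of $\Sigma$ need not be normalized. For $W$ of size $p\times n$,
\[
\sigma^{-1}n^{2/3}\big(n^{-1}\|\Sigma^{1/2}W\|^2-\lambda_{+,n}\big)\Rightarrow TW_1 .
\]
By Gaussian concentration it follows that $n^{-1}\|\Sigma^{1/2}W\|^2=\lambda_++o(1)$ w.o.p.
\end{lemma}

\begin{lemma}[Universality of the norm]\label{bvh}
Let $Z$ have dimensions $O(n)$ and independent centered entries, with variances $O(1)$ and absolute values $O(n^{1/2-\phi})$, where $0<\phi<1/2$. Let $Z'$ be the centered Gaussian matrix with the same variances. If $F_0,F_1,F_2$ are deterministic, of dimensions $O(n)$, and $\|F_1\|+\|F_2\|=O(1)$, then w.o.p.
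\[
\|F_0+n^{-1/2}F_1ZF_2\|=\|F_0+n^{-1/2}F_1Z'F_2\|+O(n^{-\phi/4}).
\]
\end{lemma}

This is \cite[Theorem 2.6]{BvH} for the symmetric dilation. In the notation of that paper, the parameters are $\sigma=O(1)$, $\sigma_*=O(n^{-1/2})$ and $R=O(n^{-\phi})$.

Fix $s>0$. For a $p\times N$ matrix $M$ and $\zeta>\|M\|^2$, put
\[
g_M(\zeta)=\frac1n\tr(\zeta-MM^T)^{-1},\qquad
\Phi_M(\zeta)=\zeta(1+sg_M)^2+s\,\frac{N-p}{n}(1+sg_M).
\]
The functions $g_M$ and $\zeta g_M+(N-p)/n$ are positive, decreasing and convex. Expanding the square therefore shows that $\Phi_M$ is strictly convex. Let $\zeta_M$ be its minimizer and $\ee(M)$ its minimum.

\begin{lemma}[Signal plus Gaussian noise]\label{spn}
Let $M$ be deterministic, with $N/n\to1$, $\|M\|=O(1)$ and $\zeta_M-\|M\|^2\ge c>0$. Put $\tilde Y=M+\sqrt{s/n}\,W$.
\begin{enumerate}
\item[(i)] We have $\sigma_M^{-1}n^{2/3}(\lambda_j(\tilde Y\tilde Y^T)-\ee(M))_{j\le m}\Rightarrow(\ai_j)_{j\le m}$. The scale $\sigma_M\asymp1$ is a continuous function of $p/n$, $N/n$, $\zeta_M$ and the values of $g_M,g_M',g_M''$ at $\zeta_M$.
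\item[(ii)] There is $c'>0$ with the following property. Let $u,u'$ be bounded deterministic vectors and $v=u+\tilde Yu'$. For each $\gamma>0$,
\[
v^T(\tilde Y\tilde Y^T-E-\ii\eta)^{-1}v\prec1\qquad\text{if }|E-\ee(M)|\le c',\quad n^{-1+\gamma}\le\eta\le1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By orthogonal invariance we may take $M$ rectangular diagonal, and we transpose if $p>N$. For $m=1$, part (i) is \cite[Theorem 2.1]{ZLP}. The joint form is the extension noted in \cite[Remark 4]{ZLP}. For Gaussian noise it follows from \cite[Theorem 4]{DY22}; see \cite[Section 6 and Remark 2.13]{HHB}. Our statements about $\lambda_1$ alone use only $m=1$.

The local law \cite[Theorem 2.2]{ZLP} shows that all entries of
$\tilde\cG=\big(\begin{smallmatrix}-z&\tilde Y\\ \tilde Y^T&-I\end{smallmatrix}\big)^{-1}$, $z=E+\ii\eta$, are $\prec1$ in this domain. The quantity in (ii) is $w^T\tilde\cG w+|u'|^2$, where $w=(u,u')$. The law of $\tilde\cG$ is invariant under conjugation by independent random signs, provided row $a$ and column $a$ of $\tilde Y$ get the same sign. Given $\tilde\cG$, the conjugated form is a quadratic polynomial in the signs, with $L^2$ norm at most $C|w|^2\max|\tilde\cG_{ab}|$. Hypercontractivity gives (ii).
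\end{proof}

\begin{lemma}[Collision Lemma]\label{coll}
Let $v_1,\dots,v_n\in\R^p$ be independent, with $|v_i|\le1$ and $\E v_iv_i^T\le(\beta/n)I$. For every integer $k\ge1$ and every $\varepsilon>0$,
\[
\PP\Big(\Big\|\sum_i v_iv_i^T\Big\|>k-1+\varepsilon\Big)\le C_{k,\varepsilon}\,p\beta^k .
\]
\end{lemma}

\begin{proof}
The function $\Psi_a(S)=\tr(S-a)_+$ is increasing in $S$. Fix $\delta>0$ and $a\ge0$, and put $a'=a+1+2\delta$. For $S\ge0$, let $\Pi$ be its spectral projection on $(a+\delta,\infty)$. Then $\operatorname{rank}\Pi\le\Psi_a(S)/\delta$, and for $|v|\le1$,
\[
S+vv^T\le\Pi^\perp\big(S+(1+\delta)vv^T\big)\Pi^\perp+\Pi\big(S+(1+\delta^{-1})vv^T\big)\Pi .
\]
The first block has norm at most $a'$. Hence
\[
\Psi_{a'}(S+vv^T)\le\Psi_{a'}(S)+(1+\delta^{-1})|\Pi v|^2 .
\]
Add the vectors one at a time and take expectations. For $S_n=\sum v_iv_i^T$ this gives $\E\Psi_{a'}(S_n)\le C_\delta\beta\,\E\Psi_a(S_n)$. Since $\E\Psi_0(S_n)\le p\beta$, we get $\E\Psi_{(k-1)(1+2\delta)}(S_n)\le Cp\beta^k$. Apply Markov's inequality with $\delta=\varepsilon/(2k)$.
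\end{proof}

\begin{lemma}[Matching Lemma]\label{match}
Let $\xi_0$ be the standardization of $\xi$ conditioned on $|\xi|\le n^{1/2-\phi}$. There are a constant $t\in(0,1)$ and centered variables $B,\Gamma$, bounded by $Cn^{1/2-\phi}$, with the following property. Let $w$ be an independent standard normal variable, and put $Z=B+\sqrt t\,w$ and $Q=B^2+t$. For integers $i,j,l\ge0$ and $d=i+j+2l$,
\[
\E Z^i\Gamma^jQ^l-\E\xi_0^{d}=\begin{cases}0,&d+j\le3,\\ O(1+n^{(d-4)/2}),&\text{in general.}\end{cases}
\]
\end{lemma}

\begin{proof}
Choose $u_0$ such that $\xi$ is not constant on $\{|\xi|\le u_0\}$. This event splits the law of $\xi_0$ as $\pi\rho+(1-\pi)\rho'$, where $\rho$ has bounded support and $\pi$ and $\Var\rho$ are bounded below. Fix $t>0$ with $t\le\pi\Var(\rho)/2$ for large $n$. Let $\tilde\rho$ be the two-point law with the same first and third moments as $\rho$ and with second moment smaller by $t/\pi$. Its atoms are bounded.

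Draw $B$ from $\pi\tilde\rho+(1-\pi)\rho'$. Put $\Gamma=B$ on the second component. On the first, put $\Gamma=B+c(B-\int x\,d\tilde\rho)$ with $c=t/(\pi\Var\tilde\rho)$. Then
\[
\E Z=\E\Gamma=0,\qquad \E Z^2=\E Z\Gamma=\E Q=1,\qquad \E Z^3=\E ZQ=\E\xi_0^3 .
\]
These are the nontrivial cases with $d+j\le3$. In general, the first component contributes $O(1)$. On the second, averaging over $w$ gives $B^d+O(1+|B|^{(d-2)_+})$, and $\E|B|^{d-2}\le Cn^{(d-4)/2}$ for $d\ge4$.
\end{proof}

\subsection{Proofs of the Main Theorems}

Theorem \ref{thm1} uses the constructions made for the general model, so we prove Theorem \ref{thm2} first.

\subsubsection{Proof of Theorem \ref{thm2}}

Steps 1--6 assume $(\mathrm T_{2+2/k})$. Step 1 defines weighted Gram matrices indexed by $\theta\in[0,1]$. Step 2 analyzes $\theta=0$, Steps 3 and 4 pass to $\theta=1$, and Step 5 passes to $pK_n$. Step 6 studies the centering, and Step 7 proves (c).

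\step{Step 1. Truncation and interpolation}

Fix $0<\phi\le1/(8k)$ and a small $\varepsilon>0$. For large $n$, the constants $C$ below do not depend on $\varepsilon$. Call an entry \emph{large} if $|\xi_{ai}|>n^{1/2-\phi}$, and \emph{huge} if $|\xi_{ai}|>\varepsilon\sqrt n$. An entry is large with probability $O(n^{-1-1/(2k)})$.

The matrix $K_n$ does not depend on $\mu$, and it is unchanged by a common affine map of the entries. We take $\mu=0$. We then shift the entries by $o(1)$ and rescale them by $1+o(1)$, so that an entry that is not large has the law of $\xi_0$. The words large and huge still refer to the original values. Let $V$ and $V^h$ be the matrices that keep only the large and the huge entries, and let $T=\{i:V_i^h\ne0\}$. Consider the conditions
\begin{itemize}
\item[(V1)] $V$ has at most $30k$ nonzero entries in each row and column, and at most $n^{1-1/(4k)}$ in all;
\item[(V2)] $\|\sum_{i\in T}v_iv_i^T\|\le k-1+\varepsilon$, where $v_i=AV_i^h/|AV_i^h|$.
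\end{itemize}
Binomial tail bounds show that (V1) fails with probability $O(n^{-12})$. Put $v_i=0$ for $i\notin T$. By Cauchy--Schwarz, $\langle v_i,u\rangle^2\le C\sum_a(A^Tu)_a^2\mathbf 1(V^h_{ai}\ne0)$. So Lemma \ref{coll} applies with $\beta=Cn\bar F(\varepsilon\sqrt n)=o(n^{-1/k})$, and (V2) has probability tending to one. In Steps 1--5 we condition on a matrix $V$ satisfying (V1) and (V2). The estimates are uniform in $V$.

Attach independent triples $(Z_{ai},\Gamma_{ai},Q_{ai})$ to the positions $(a,i)$. A triple of \emph{type 0} has the law in Lemma \ref{match}. A triple of \emph{type 1} has the law of $(\xi_0,\xi_0,\xi_0^2)$ if $V_{ai}=0$, and is zero otherwise. In \emph{model $\theta$}, each triple is independently of type 1 with probability $\theta$, and of type 0 otherwise. With $S=A^TA$, define
\[
X_i=A(V_i+Z_i),\qquad \bar r_i=1+\frac{|AV_i|^2}{p},\qquad
r_i=\frac1p\Big(|A(V_i+\Gamma_i)|^2+\sum_aS_{aa}(Q_{ai}-\Gamma_{ai}^2)\Big).
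\]
If $r_i\notin[\bar r_i/2,2\bar r_i]$, replace it by the nearest endpoint. Next put
\[
\omega(r)=\frac1{n-1}\sum_{j=1}^n\frac2{r+r_j},\qquad \bar\omega=\omega(1),\qquad d_i=\bar r_i\,\omega(r_i),\qquad \bx_i=\frac{X_i}{\sqrt{n\bar r_i}},
\]
and, with $\bX=(\bx_1,\dots,\bx_n)$ and $D=\diag(d_i)$,
\[
H=\frac1n\sum_i\omega(r_i)X_iX_i^T=\bX D\bX^T .
\]
Since $\bar r_j=1$ for most $j$, we always have $d_i\asymp1$. Uniformly in $\theta$, w.o.p.
\begin{equation}\label{basic}
\|Z\|+\|\Gamma\|\le C\sqrt n,\qquad \|\bX\|\le C,\qquad \max_i|r_i/\bar r_i-1|\le n^{-\phi/2}.
\end{equation}
The first bound follows from Lemma \ref{bvh}, with the Gaussian part treated separately. The second then follows from (V1). For the third, apply Talagrand's convex concentration inequality to $|A\Gamma_i|$, and Bernstein's inequality to $V_i^TS\Gamma_i$, $\sum_aS_{aa}\Gamma_{ai}^2$ and $\sum_aS_{aa}Q_{ai}$. In particular, w.o.p.\ no $r_i$ has been replaced by an endpoint.

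In model 1, the $X_i$ are the observations, and w.o.p.\ $r_i=|X_i|^2/p$. In model 0 we have $Z=B+\sqrt t\,W$, and the weights do not depend on $W$.

\step{Step 2. The model with a Gaussian component}

\emph{Choice of constants.} Choose $2y(k-1)<\Lambda_1<\Lambda_0<2y\kappa$. By \eqref{kappa}, $x_+\ell<1-\Lambda_0/\lambda_+$. Let $\psi_s$ be $\psi$ with $\tau$ replaced by $\tau-s$, and let $x_s$ be its critical point. Choose $s>0$ and a closed interval $I_0$ centered at $\lambda_+$ so small that
\begin{equation}\label{subcrit}
t\Sigma\ge2s,\qquad x_s\ell<1-\Lambda_0/\lambda\quad\text{for }\lambda\in I_0 .
\end{equation}
Let $F_s$ be the limiting spectral distribution of Wishart matrices with population $\Sigma-s$. Its upper edge is $E_s=\psi_s(x_s)$. Put
\[
g(\zeta)=y\int\frac{dF_s(x)}{\zeta-x},\qquad \Phi(\zeta)=\zeta(1+sg)^2+s(1-y)(1+sg).
\]
The function $g(\zeta)+(1-y)/\zeta$ is the inverse of $\psi_s$ on $(0,x_s)$. Hence $g$ stays bounded and $g'\to-\infty$ as $\zeta\downarrow E_s$. So the strictly convex function $\Phi$ has its minimum at a point $\zeta_+>E_s$. Put $\delta_1=(\zeta_+-E_s)/4$.

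Call a $p\times N$ matrix $M$, with $N=n-o(n)$, \emph{good} if $\|M\|^2\le E_s+\delta_1$ and the ESD of $MM^T$ is within L\'evy distance $o(1)$ of $F_s$. Here $o(1)$ is a fixed sequence that tends to zero slowly enough. For good matrices, $\Phi_M\to\Phi$ on the disc $|\zeta-\zeta_+|\le\delta_1$, so $\zeta_M\to\zeta_+$ and Lemma \ref{spn} applies. The Hoffman--Wielandt inequality gives, for good $M,M'$ of the same size,
\begin{equation}\label{lip}
|\ee(M)-\ee(M')|\le Cn^{-1/2}\|M-M'\|_F .
\end{equation}
The matrix $M^G=n^{-1/2}(\Sigma-s)^{1/2}W^1$ is good w.o.p. By \eqref{lip} and Gaussian concentration, $\ee(M^G)$ is within $O_\PP(1/n)$ of a constant. Moreover $M^G+\sqrt{s/n}\,W$ has the law of $n^{-1/2}\Sigma^{1/2}W$. Comparing Lemmas \ref{wish} and \ref{spn} therefore gives
\begin{equation}\label{ident}
\Phi(\zeta_+)=\lambda_+,\qquad \sigma_M\to\sigma\ \text{ for good }M,\qquad \ee(M^G)=\lambda_{+,n}+o_\PP(n^{-2/3}).
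\end{equation}
Shrink $I_0$ so that it lies strictly inside the energy range of Lemma \ref{spn}(ii).

\emph{The columns in $T$.} For the rest of this step $\theta=0$. Let $\hh_i$ consist of $V_i$ and the triples in column $i$ if $i\in T$, and let $\hh_i=\emptyset$ otherwise. Let $\Omega$ be the set of $\hh=(\hh_i)_{i\le n}$ for which
\[
|T|\le n^{1-1/(4k)},\qquad \|P^0\|\le\Lambda_1,\qquad\text{where }P^0=\frac1n\sum_{i\in T}\frac{2}{1+r_i}X_iX_i^T .
\]
We claim that $\hh\in\Omega$ w.o.p. If $k=1$, then (V2) forces $T=\emptyset$. Let $k\ge2$. By \eqref{basic}, $\|P^0\|\le(2+o(1))\|\bX_T\|^2$, where the subscript selects the columns in $T$. To bound this norm we may take $Z_T$ standard Gaussian, by Lemma \ref{bvh}. As $|T|=o(n)$, we then have w.o.p.
\[
\frac np\,\bX_T^T\bX_T=\Delta\big(p^{-1}V_T^TSV_T+I\big)\Delta+o(1),\qquad \Delta=\diag(\bar r_i^{-1/2}).
\]
By (V1), $\|V-V^h\|\le C\varepsilon\sqrt n$. The right side is therefore $\Delta'(\langle v_i,v_j\rangle)\Delta'+\Delta^2+O(\varepsilon)$, where $\Delta'=\diag(|AV_i^h|/\sqrt{p\bar r_i})$ and $\Delta'^2+\Delta^2=I+O(\varepsilon)$. By (V2) its norm is at most $k-1+C\varepsilon$. This proves the claim for small $\varepsilon$.

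\emph{The congruence.} Let $Y$ have the columns $\sqrt{d_i}\bx_i$ for $i\notin T$. Let $Y^h$ be the $p\times n$ matrix with columns $\sqrt{d_i}\bx_i\mathbf 1(i\in T)$. Then $H=YY^T+P$ with $P=Y^h(Y^h)^T$. By \eqref{basic}, $\omega(r)=(2+o(1))/(1+r)$ uniformly in $r\ge1/2$, so $\|P\|\le\Lambda_0$ w.o.p. For $\lambda\in I_0$ put
\[
R=(I-P/\lambda)^{-1/2},\qquad \mu_j(\lambda)=\lambda_j(RYY^TR).
\]
Then
\begin{equation}\label{congr}
R(H-\lambda)R=RYY^TR-\lambda .
\end{equation}
Let $\mathcal F$ be generated by everything except the columns $W_i$, $i\notin T$. Comparing conditional means and covariances shows that, given $\mathcal F$,
\begin{equation}\label{split}
RY\overset{d}{=}\sqrt{\bar\omega}\,\big(M+\sqrt{s/n}\,W^1\big),\qquad M=R\tilde M .
\end{equation}
Here, with $\omega_i'=\omega(r_i)/\bar\omega$ and $W_i^3\in\R^n$,
\[
\tilde M_i=n^{-1/2}\Big(\sqrt{\omega_i'}\,A(V_i+B_i)+(t\omega_i'\Sigma-s)^{1/2}W_i^2+\sqrt{s/\lambda}\;Y^hW_i^3\Big),\qquad i\notin T .
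\]

The matrix $M$ is good w.o.p. This holds even conditionally on any $\hh\in\Omega$ and any columns $(V_i)_{i\notin T}$ satisfying (V1). To bound its norm, delete these $V_i$, replace $\omega_i'$ by $1$, and replace $\omega(r_j)$ by $2/(1+r_j)$ for $j\in T$. This changes $M$ by $O(\varepsilon)$ in norm; for the square root, expand in powers of $\omega_i'-1$. By Lemma \ref{bvh} we may then make $B$ Gaussian. The columns become i.i.d.\ centered Gaussian vectors with covariance $(R^0\Sigma R^0-s)/n$, where $R^0=(I-P^0/\lambda)^{-1/2}$. Since $P^0$ has rank $o(n)$, Lemma \ref{wish} and \eqref{subcrit} give $\|M\|^2\le E_s+C\varepsilon$. We take $C\varepsilon<\delta_1$.

For the ESD, note that $M$ differs from
\begin{equation}\label{plain}
M^*=n^{-1/2}\big(AB+(t\Sigma-s)^{1/2}W^2\big)
\end{equation}
by a matrix of rank $o(n)$ plus one of norm $o(1)$. The columns of $M^*$ are i.i.d.\ with covariance $(\Sigma-s)/n$, and their bounded quadratic forms have variance $O(\E B_{11}^4/n)=o(1)$. So the ESD converges to $F_s$ by \cite[Theorem 1.1]{BZ}. The bounded differences inequality makes this hold w.o.p.

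By \eqref{split}, \eqref{ident} and Lemma \ref{spn}(i), conditionally on $\mathcal F$ and a good $M$,
\begin{equation}\label{cond}
\sigma^{-1}n^{2/3}(\mu_j(\lambda)-\cE)_{j\le m}\Rightarrow(\ai_j)_{j\le m},\qquad \cE=\bar\omega\,\ee(M)=\lambda_++o(1).
\end{equation}

\emph{From $\mu_j$ to $H$.} The function $\mu_j(\lambda)=\lambda_j(Y^TR^2Y)$ is nonincreasing. By \eqref{cond} at the endpoints of $I_0$, it tends to $\lambda_+$ in probability, uniformly on $I_0$. By \eqref{congr} and Sylvester's law of inertia, $\mu_j(\lambda)-\lambda$ has the sign of $\lambda_j(H)-\lambda$. Thus $\lambda_j(H)$ is the fixed point of $\mu_j$, and $\lambda_j(H)\to\lambda_+$ in probability.

Let $\Pi$ be the projection on the range of $P$. For almost every $\lambda$ we have $|\mu_j'(\lambda)|\le C|\Pi u|^2$, where $u$ is a corresponding unit eigenvector. Apply Lemma \ref{spn}(ii) to an orthonormal basis of this range. A polynomially fine grid makes the bound simultaneous in $\lambda$ and $E$. Taking imaginary parts gives $|\Pi u|^2\prec|T|/n$. Hence, uniformly in $\lambda\in I_0$,
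\begin{equation}\label{slope}
\lambda_j(H)-\lambda=(\mu_j(\lambda)-\lambda)(1+o_\PP(1)).
\end{equation}

Now take for $\lambda$ a conditional median of $\lambda_1(H)$ given $\mathcal F$. Given $\mathcal F$, the matrix $M$ is a $Cn^{-1/2}$-Lipschitz function of $(W^2,W^3)$ in Frobenius norm. By \eqref{lip}, Lipschitz extension and Gaussian concentration, $\cE=\cE_0+O_\PP(1/n)$ with $\cE_0$ measurable with respect to $\mathcal F$. The choice of $\lambda$ and \eqref{cond} force $\cE_0-\lambda=O_\PP(n^{-2/3})$. So \eqref{slope} gives $\lambda_j(H)=\mu_j(\lambda)+o_\PP(n^{-2/3})$. This proves the conclusions of (a) for $H$ in model 0.

\step{Step 3. A resolvent bound for all $\theta$}

For $z=E+\ii\eta$ put $G=(H-z)^{-1}$, $L=(I,\ \bX D)$ and
\[
\cG=\begin{pmatrix}-z&\bX\\ \bX^T&-D^{-1}\end{pmatrix}^{-1}=L^TGL-\begin{pmatrix}0&0\\0&D\end{pmatrix}.
\]
Let $\mathcal D\subset\R^{p+n}$ consist of the vectors $\mathbf a_a=(Ae_a,0)$ and $\mathbf e_j=(0,e_j)$, and of the real and imaginary parts of
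\[
w^\tau=\Big(0,\ \big(n^{-1/2}d_j^{-1}(\bar r_j/r_j)^{1/2}\,r_j^{\ii\tau}\big)_{j\le n}\Big),\qquad|\tau|\le\log^2n .
\]
We claim that, uniformly in $\theta\in[0,1]$, $E\in I_0$ and $n^{-2}\le\eta\le1$,
\begin{equation}\label{res}
w_1^T\cG w_2\prec1+(n\eta)^{-1}\qquad(w_1,w_2\in\mathcal D).
\end{equation}
By polarization it suffices to bound $\varphi=w^T\cG w$ for $w=w_1\pm w_2$. On the event \eqref{basic},
\begin{equation}\label{ward}
|\cG w|^2\le C(1+\im\varphi/\eta),\qquad |\varphi(E+\ii\eta')|\le(\eta/\eta')\,|\varphi(E+\ii\eta)|\quad(\eta'\le\eta).
\end{equation}
The second bound follows from $|\partial_\eta\varphi|\le\im\varphi/\eta$. So it suffices to prove $\varphi\prec1$ for $\eta\ge n^{-1+\gamma}$, for each $\gamma>0$.

\emph{The case $\theta=0$.} Take $\lambda=E$ in Step 2. Then $G=RG_1R$, where $G_1=(RYY^TR-E-\ii\eta R^2)^{-1}$. Put $G_2=(RYY^TR-z)^{-1}$. The vector $v=RLw$ has the form $u+RYu'$ with $u,u'$ bounded and $\mathcal F$-measurable. So $v^TG_2v\prec1$ by \eqref{split} and Lemma \ref{spn}(ii). We have $G_1-G_2=\ii\eta G_1(R^2-I)G_2$, and $\eta|G_lv|^2\le\im v^TG_lv$ for $l=1,2$. Therefore
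\[
|v^TG_1v|\le|v^TG_2v|+C|v^TG_1v|^{1/2}|v^TG_2v|^{1/2},
\]
and $\varphi\prec1$.

\emph{Changing one triple.} Given the other triples, the model depends on the triple at $(a,i)$ only through
\[
u=\frac{Z_{ai}}{\sqrt{n\bar r_i}},\qquad \delta=\frac1p\Big(\frac{S_{aa}Q_{ai}}{\bar r_i}+2h_{ai}\Gamma_{ai}\Big),\qquad\text{where }
h_{ai}=\frac1{\bar r_i}\Big((SV_i)_a+\sum_{b\ne a}S_{ab}\Gamma_{bi}\Big).
\]
The triple contributes $uAe_a$ to $\bx_i$ and $\bar r_i\delta$ to $r_i$. By \eqref{basic} and (V1), $\|h\|\le C\sqrt n$. Hence $|u|+|\delta|\le Cn^{-\phi}$ w.o.p.\ for both types. For each fixed monomial in $u,\delta$, the expectations under the two types differ by at most $C\mathfrak m_{ai}$, where
\begin{equation}\label{mism}
\mathfrak m_{ai}=n^{-2}(1+h_{ai}^2)+n^{-1}\mathbf 1(V_{ai}\ne0).
\end{equation}
To see this when $V_{ai}=0$, note that $Z^{j_1}\Gamma^{j}Q^{j_2}$ appears with a coefficient $O(n^{-d/2}(|h_{ai}|/\sqrt n)^j)$, where $d=j_1+j+2j_2$. If $d\ge4$, Lemma \ref{match} gives $O(n^{-2})$. If $d\le3$ and the moments do not match, then $d\ge2$ and $j\ge4-d$, which gives $O(n^{-2}|h_{ai}|^{4-d})$. When $V_{ai}\ne0$, use $\E u=0$ and $|\E\delta|+\E u^2+\E\delta^2=O(1/n)$. By (V1) and the bound on $\|h\|$, all row and column sums of $\mathfrak m$ are $O(1/n)$.

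Put $l_0=\lceil3/\phi\rceil$. For a function $F$ of the array, $\frac{d}{d\theta}\E F$ is the sum over $(a,i)$ of the difference between the expectations with a new triple of type 1 and of type 0 at that position. Expand both at $(u,\delta)=(0,0)$. Since $n^{-\phi l_0}\le\mathfrak m_{ai}$, the remainder is absorbed, and
\begin{equation}\label{lind}
\Big|\frac d{d\theta}\E F\Big|\le C\,\E\sum_{a,i}\mathfrak m_{ai}\,\|F\|_{ai}+O(n^{-1}).
\end{equation}
Here $\|F\|_{ai}$ bounds the derivatives in $(u,\delta)$ of orders $1,\dots,l_0$, at real points with $|u|+|\delta|\le Cn^{-\phi}$. Our functions $F$ have polynomially bounded second moments. So the right side may be restricted to any event that holds w.o.p.

\emph{Induction on $\eta$.} At $\eta=1$ the bound $\varphi\prec1$ is trivial. Fix $\gamma'>0$ small compared with $\min(\gamma,\phi)/l_0$. Suppose that $\varphi\prec1$ at height $\min(1,n^{\gamma'}\eta)$, for all $w$ and $\theta$. By \eqref{ward}, the forms in \eqref{res} at height $\eta$ are at most $K=n^{2\gamma'}$ w.o.p.

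Fix such a configuration, and let $(u,\delta)$ range over the complex polydisc of radius $c/K$. Then $\cG^{-1}$ changes by
\[
\mathcal W=c_0(\mathbf a_a\mathbf e_i^T+\mathbf e_i\mathbf a_a^T)+\sum_jc_j\mathbf e_j\mathbf e_j^T,\qquad
|c_0|\le\frac{2c}K,\quad|c_j|\le\frac{Cc}K\Big(\mathbf 1_{j=i}+\frac1n\Big).
\]
The $\mathbf e_j$ coordinate of $w$ changes by at most $n^{-1/2}(\mathbf 1_{j=i}+1/n)$. All these changes are analytic in $(u,\delta)$. For small $c$, the Neumann series in $\cG\mathcal W$ converges geometrically. It shows that $\varphi$ changes by at most $C\Theta_{ai}$, where
\[
\Theta_{ai}=|w^T\cG\mathbf a_a|^2+|w^T\cG\mathbf e_i|^2+\frac1n\sum_j|w^T\cG\mathbf e_j|^2+\frac Kn\le CK^2
\]
is evaluated at the fixed configuration. By Cauchy's estimate, the derivatives of $\varphi$ of order $l\ge1$ are $O(K^l\Theta_{ai})$. In particular, $\varphi$ changes by at most $1$ on the range used in \eqref{lind}. For $F=|\varphi|^{2q}$, with $q$ a fixed integer, we obtain $\|F\|_{ai}\le CK^{3l_0}\Theta_{ai}(1+F)$. By \eqref{mism} and \eqref{ward},
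\[
\sum_{a,i}\mathfrak m_{ai}\Theta_{ai}\le\frac Cn\big(|\cG w|^2+K\big)\le\frac{CK}{n\eta}\le CKn^{-\gamma}.
\]
So \eqref{lind} gives $|\frac d{d\theta}\E F|\le1+\E F$. Gronwall's inequality and the case $\theta=0$ yield $\E F\prec1$. As $q$ is arbitrary, $\varphi\prec1$ at height $\eta$. Finitely many such steps prove \eqref{res}. A grid makes it simultaneous in $z$.

\step{Step 4. Comparison of the eigenvalues}

Take $\eta=n^{-1-\gamma}$ and $K=n^{3\gamma}$ with $\gamma$ small. Put
\[
\mathsf N(E)=\frac1\pi\sum_j\arg\big(E+\ii\eta-\lambda_j(H)\big).
\]
By \eqref{res} for the vectors $\mathbf a_a$, each interval of length $1/n$ in $I_0$ contains $\prec1$ eigenvalues. Let $I_1$ be the middle half of $I_0$. For $E\in I_1$, the sum of $\eta/|\lambda_j(H)-E|$ over eigenvalues at distance at least $1/n$ is then $\prec n^{-\gamma}$. So w.o.p., for all $E\in I_1$,
\[
\mathsf N(E)\ge j-0.1\ \text{ if }E<\lambda_j(H)-\tfrac1n,\qquad \mathsf N(E)\le j-0.9\ \text{ if }E>\lambda_j(H)+\tfrac1n .
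\]
Let $\chi_0$ be smooth and nondecreasing, equal to $0$ below $1/3$ and to $1$ above $2/3$. Define
\[
\tilde\lambda_j=\min I_1+\int_{I_1}\chi_0\big(\mathsf N(E)-j+1\big)\,dE .
\]
W.o.p.\ this is within $1/n$ of the point of $I_1$ nearest to $\lambda_j(H)$.

We have $\det\cG^{-1}=\det(-D^{-1})\det(H-z)$. So a real change of $(u,\delta)$ changes $\mathsf N(E)$ by $\pi^{-1}\im\log\det(I+\cG\mathcal W)$. On the polydisc of Step 3, the power series of this logarithm converges and is bounded by $0.1$ if $c$ is small. Thus the integrand in $\tilde\lambda_j$ does not change outside an interval of length $2/n$, and its derivatives of order $l$ are $O(K^l)$. The derivatives of $\tilde\lambda_j$ of order $l\ge1$ are therefore $O(K^l/n)$.

Let $\Upsilon_n:\R^m\to\R$ be any sequence of functions whose derivatives of orders $0,\dots,l_0$ are uniformly bounded. By \eqref{lind} and $\sum\mathfrak m_{ai}=O(1)$,
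\begin{equation}\label{comp}
\Big|\frac d{d\theta}\E\,\Upsilon_n\big(n^{2/3}\tilde\lambda_1,\dots,n^{2/3}\tilde\lambda_m\big)\Big|\le Cn^{-1/3}K^{l_0}=o(1).
\end{equation}
First, this shows that $\lambda_j(H)\to\lambda_+$ in probability in model 1 too. We can then replace $\tilde\lambda_j$ by $\lambda_j(H)$ at $\theta=0$ and $\theta=1$. The functions $\Upsilon_n$ may include arbitrary translations. Hence limit laws for the gaps transfer from model 0 to model 1. So do limit laws with any deterministic centering and any scale at least of order $n^{-2/3}$, also after averaging over $V$.

\step{Step 5. From $H$ to the Kendall matrix}

Let $\theta=1$. Let $\hat X$ have columns $\hat X_i=X_i/|X_i|$, and put $\mathcal C=\hat X^T\hat X$. By \eqref{basic}, $\|\mathcal C\|\le C$. Set
\[
U_{ij}=\frac{X_i-X_j}{|X_i-X_j|},\qquad \varkappa_{ij}=\frac{2\sqrt{r_ir_j}}{r_i+r_j},\qquad \epsilon_{ij}=\varkappa_{ij}\mathcal C_{ij}.
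\]
Then $|X_i-X_j|^2=p(r_i+r_j)(1-\epsilon_{ij})$. The identity $(1-\epsilon)^{-1}=1+\epsilon+\epsilon^2(1-\epsilon)^{-1}$ gives
\begin{equation}\label{exp}
pK_n=H-\mathcal L+\frac p{n(n-1)}\Big(\hat X\big(\diag(\beta)-(\varkappa_{ij}^2\mathcal C_{ij})\big)\hat X^T+\sum_{i\ne j}\epsilon_{ij}^2U_{ij}U_{ij}^T\Big),
\end{equation}
where
\[
\mathcal L=\frac1{n(n-1)}\sum_{i,j}\frac{2X_iX_j^T}{r_i+r_j},\qquad \beta_i=\sum_j\frac{2r_i}{r_i+r_j}\varkappa_{ij}\mathcal C_{ij}.
\]
Both $\varkappa_{ij}^2$ and $2r_i\varkappa_{ij}/(r_i+r_j)$ are Schwartz functions of $\log r_i-\log r_j$. By Fourier inversion, entrywise multiplication by either is bounded in spectral norm. Hence $\|(\varkappa_{ij}^2\mathcal C_{ij})\|\le C$ and $|\beta|^2\le Cn$.

The last sum in \eqref{exp} also has bounded norm w.o.p. Note that $\sum_j\epsilon_{ij}^2\le C$ for each $i$. If $\epsilon_{ij}\le1/2$, then $U_{ij}U_{ij}^T\le2(\hat X_i\hat X_i^T+\hat X_j\hat X_j^T)$, which bounds the contribution of these pairs. The other pairs form a graph of bounded degree. Bernstein's inequality, applied to the coordinates without large entries, gives $|X_i-X_j|^2\ge cp$ w.o.p. So both terms in
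\[
U_{ij}=\frac{A(Z_i-Z_j)}{|X_i-X_j|}+\frac{A(V_i-V_j)}{|X_i-X_j|}
\]
have bounded length. Over this graph, the outer products of the first terms sum to a matrix of norm at most $C\|Z\|^2/p$. Those of the second terms have a bounded sum, since by (V1) each coordinate is in the support of boundedly many of the $V_i-V_j$.

Split the $\beta_i$ at the level $n^{1/4}$. Then w.o.p., with an error in spectral norm,
\[
pK_n=H+\sum_iq_i\bx_i\bx_i^T-\mathcal L+O(n^{-3/4}),\qquad\sum_i|q_i|\le Cn^{-1/4}.
\]
Since $\varkappa_{ij}=\int(r_i/r_j)^{\ii\tau}\sech(\pi\tau)\,d\tau$, we also have
\[
\mathcal L=\frac n{n-1}\int_\R(Lw^\tau)(Lw^\tau)^*\sech(\pi\tau)\,d\tau\ \ge0 .
\]
At $\eta=1/n$, \eqref{res} shows that the forms of $G$ between the vectors $\bx_i=L\mathbf e_i/d_i$ and the real and imaginary parts of $Lw^\tau$ are $\prec1$. By a Neumann series, the same holds for the resolvent of $H_b=H+b\sum q_i\bx_i\bx_i^T$, for all $b\in[0,1]$. So every unit eigenvector $u$ of $H_b$ with eigenvalue in $I_0$ satisfies
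\[
|\langle u,\bx_i\rangle|^2\prec1/n,\qquad|\langle u,Lw^\tau\rangle|^2\prec1/n .
\]
The first bound shows that the top eigenvalues move by $\prec n^{-5/4}$ as $b$ goes from $0$ to $1$. The second, with Fubini's theorem and $|Lw^\tau|\le C$, gives $u^T\mathcal Lu\prec1/n$. By the min--max principle, subtracting $\mathcal L$ lowers each of the top $m$ eigenvalues by $\prec1/n$. Thus
\begin{equation}\label{red}
\lambda_j=\lambda_j(H)+O_\PP(n^{-3/4}),\qquad j\le m .
\end{equation}
Together with Steps 2 and 4, this proves (a).

\step{Step 6. Fluctuations of the edge}

Return to model 0, with $V$ now random. Let $\lambda$ be an unconditional median of $\lambda_1(H)$, so $\lambda\to\lambda_+$. Suppose $\cE-c_n=O_\PP(b_n)$ for deterministic $c_n$ and $b_n\ge cn^{-2/3}$. As in Step 2, the median property gives $c_n-\lambda=O(b_n)$. Then \eqref{cond} and \eqref{slope} give, in distribution,
\begin{equation}\label{master}
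\lambda_j(H)=\cE+\sigma n^{-2/3}\ai_j^{(n)}+o_\PP(b_n),\qquad j\le m,
\end{equation}
where $\ai^{(n)}\Rightarrow\ai$ is asymptotically independent of $\cE$. By \eqref{comp} and \eqref{red}, it remains to study $\cE$.

For each $i\le n$, take a \emph{light datum}. It consists of a column $V_i$ conditioned to have no huge entry, together with $B_i,\Gamma_i,Q_i,W_i^2,W_i^3$. It is used only if $i\notin T$. The $n$ light data and the $n$ variables $\hh_i$ are independent, and they determine $\cE$. We have $\PP(\hh\in\Omega)\to1$.

Given $\hh\in\Omega$, the following event has probability at least $1-n^{-10}$: the light columns satisfy (V1) and the last bound in \eqref{basic}, the matrices $B,W^2,W^3$ have norm $O(\sqrt n)$, and $M$ is good. We set $\cE$, $\bar\omega$ and $g_M$ to zero outside this event, whose complement contributes negligibly to the estimates below. Put
\[
e(\hh)=\E[\cE\mid\hh],\qquad \chi=1+\E\,\xi^4\mathbf 1(|\xi|\le\varepsilon\sqrt n).
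\]

\emph{Light data.} We claim that
\begin{equation}\label{light}
\Var(\cE\mid\hh)\le C\chi/n^2\qquad(\hh\in\Omega).
\end{equation}
Fix $i\notin T$ and a complex $\zeta$ with $|\zeta-\zeta_+|\le\delta_1$. Let $M^{(i)}(r)$ be $M$ with column $i$ deleted and with $r_i$ set to $r$ in the function $\omega$. Its first two derivatives in $r$ have norm $O(1/n)$. Put $G^{(i)}(r)=(\zeta-M^{(i)}M^{(i)T})^{-1}$. The Sherman--Morrison formula gives
\[
ng_M(\zeta)=\tr G^{(i)}(r_i)+\frac{M_i^TG^{(i)}(r_i)^2M_i}{1-M_i^TG^{(i)}(r_i)M_i}.
\]
The first term has two bounded derivatives in $r_i$. The reciprocal of the denominator is $1+M_i^T(\zeta-MM^T)^{-1}M_i=O(1)$.

In the second term, we may set $r_i=1$ in the sum defining $\omega$, at a cost $O(1/n)$. The two forms then become
\[
\mathcal Q_l(r_i)=n^{-1}\mathbf u^TF_l(r_i)\mathbf u,\qquad \mathbf u=(V_i+B_i,W_i^2,W_i^3),\quad l=1,2 .
\]
The matrix functions $F_l$ do not depend on datum $i$, and they are bounded together with two derivatives. Let $\mathbf d$ list $r_i-1$ and the deviations of $\mathcal Q_l(1)$ and $\mathcal Q_l'(1)$ from the means they would have for $V_i=0$. The variance formula for quadratic forms in independent variables gives
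\[
\E_i|\mathbf d|^2\le C\chi/n,\qquad |\E_i\mathbf d|\le C\,\E V_{1i}^2+n^{-2},
\]
where $\E_i$ averages over datum $i$. We used $(\E V_{1i}^2)^2\le\E V_{1i}^4\,\PP(V_{1i}\ne0)\le C\chi/n$. Since $\chi/n\to0$, the denominator is also bounded away from zero at $\mathbf d=0$. Taylor's formula now gives
\begin{equation}\label{taylor}
ng_M(\zeta)=c_0+\mathbf c^T\mathbf d+O(|\mathbf d|^2+1/n),
\end{equation}
where $c_0$ and $\mathbf c$ do not depend on datum $i$, and $|\mathbf c|+|\mathbf d|\le C$. The same expansion holds for $n\bar\omega$. By the Efron--Stein inequality, $g_M(\zeta)$ and $\bar\omega$ have conditional variance $O(\chi/n^2)$. By Cauchy's formula, this bound also holds for the second moment of the supremum of $|g_M-\E[g_M\mid\hh]|$ over $|\zeta-\zeta_+|\le\delta_1/2$. A minimum is Lipschitz in the supremum norm, so \eqref{light} follows.

\emph{Heavy data.} If $\hh,\hh'\in\Omega$ differ in $q$ places, then
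\begin{equation}\label{ham}
|e(\hh)-e(\hh')|\le Cq/n .
\end{equation}
Indeed, use the same light data for both. The function $\omega$ changes by a factor $1+O(q/n)$. So $P$ and $\tilde M\tilde M^T$ each change by a bounded matrix of rank $O(q)$ plus a matrix of norm $O(q/n)$. These changes have trace norm $O(q)$. Put
\begin{equation}\label{Rdef}
\mathcal R=\big(\zeta(I-P/\lambda)-\tilde M\tilde M^T\big)^{-1}.
\end{equation}
This matrix is bounded, and $ng_M=\tr[(I-P/\lambda)\mathcal R]$. The resolvent identity shows that $g_M$ changes by $O(q/n)$, which proves \eqref{ham}.

Extend $e$ from $\Omega$ to all $\hh$, keeping its Lipschitz constant for the Hamming distance. Let $\hh^{(i)}$ be $\hh$ with $\hh_i$ replaced by $\emptyset$. The Efron--Stein inequality gives
\begin{equation}\label{heavy}
\Var e(\hh)\le\sum_i\E\big(e(\hh)-e(\hh^{(i)})\big)^2\le C\,\E|T|/n^2 .
\end{equation}
Under $(\mathrm T_{8/3})$, both $\chi$ and $\E|T|\le np\bar F(\varepsilon\sqrt n)$ are $o(n^{2/3})$. So $\cE=c_n+o_\PP(n^{-2/3})$ with $c_n=\E e(\hh)$. By \eqref{master}, the first assertion of (b) follows.

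\emph{The explicit centering.} Suppose $\E|\xi|^\alpha<\infty$ with $10/3<\alpha\le4$. By \eqref{ham}, $e(\hh)=e(\emptyset,\dots,\emptyset)+O_\PP(n^{1-\alpha/2})$. When $T=\emptyset$, replace the light data one at a time by Gaussian data, with $V_i=0$, $r_i=1$ and $B_i\sim N(0,(1-t)I)$. The proof that $M$ is good applies to all these mixtures. By \eqref{taylor}, the total change in $\E g_M(\zeta)$ and in $\E\bar\omega$ is
\[
O(\chi/n+\E V_{11}^2)=O\big(n^{(2-\alpha)(1/2-\phi)}\big).
\]
This is $o(n^{-2/3})$ if $\phi$ is small. At the end $\bar\omega=n/(n-1)$, and $M$ has the law of $M^G$. The concentration proved above and \eqref{ident} give $\cE=\lambda_{+,n}+o_\PP(n^{-2/3})$. This completes (b).

\step{Step 7. Collisions create outliers}

Here we assume only finite variance and use the original entries. After a rotation, $A$ is diagonal, and we take $\mu=0$. For $\lambda>\lambda_+$, let $x(\lambda)\in(0,x_+)$ solve $\psi(x)=\lambda$. Since $k>\kappa$, there are $\lambda>\lambda_+$ and $\ell'<\ell$ with
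\begin{equation}\label{super}
2yk>\lambda\big(1-\ell'x(\lambda)\big).
\end{equation}
A positive fraction of the indices $a$ satisfy $\Sigma_{aa}\ge\ell'$. Fix such an $a$, a set $J$ of $k$ observations, a small $\delta>0$ and a large $b$.

Let $X_j^\circ$ be $X_j$ with coordinate $a$ set to zero, and let $J'=\{j\notin J:|X_j^\circ|^2\le(1+\delta)p\}$. Call a pair of distinct $i,j\in J'$ bad if $|\langle X_i^\circ,X_j^\circ\rangle|>\delta p$. The following hold with probability tending to one:
\begin{itemize}
\item $|J'|=n-o(n)$, and $|X_i^\circ|^2\le2p$ for $i\in J$;
\item $\max_{j\notin J}|\xi_{aj}|=o(\sqrt n)$;
\item each $i\in J'$ is in at most $\sqrt n$ bad pairs.
\end{itemize}
For the last item, condition on $X_i$. The events for different $j$ are then independent, and each has probability $O(1/p)$ by Chebyshev's inequality.

Let $\Pi$ be the centering projection on $\R^{J'}$, and put $Y_*=n^{-1/2}(X_j)_{j\in J'}\Pi$. Pairs in $J'$ that are not bad satisfy $|X_i-X_j|^2\le(2+5\delta)p$. Their graph Laplacian is at least $(|J'|-2\sqrt n)\Pi$. Suppose also that
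\begin{equation}\label{event}
|\xi_{ai}|>b\sqrt n\qquad\text{for all }i\in J .
\end{equation}
Then $U_{ij}U_{ij}^T=e_ae_a^T+O(1/b)$ for $i\in J$ and $j\in J'$. Dropping all other pairs gives
\begin{equation}\label{lower}
pK_n\ge(1-3\delta)\big(Y_*Y_*^T+2yk\,e_ae_a^T\big)-C/b .
\end{equation}

Let $\mathbf y^T$ be row $a$ of $Y_*$, and let $Y_\circ$ consist of the other rows. If $Y_*Y_*^T+2yk\,e_ae_a^T<\lambda$, then the Schur complement gives
\[
\lambda-2yk>\lambda\,\mathbf y^T(\lambda-Y_\circ^TY_\circ)^{-1}\mathbf y\ge\lambda\,\mathbf y^T\varphi(Y_\circ^TY_\circ)\mathbf y,\qquad \varphi(x)=\frac1{\lambda-\min(x,\lambda_+)} .
\]
The entries $\xi_{aj}$ are independent of $J'$ and $Y_\circ$. By \cite{Sil} and the rank inequality, $n^{-1}\tr\varphi(Y_\circ^TY_\circ)\to x(\lambda)$ in probability. The law of large numbers for bounded quadratic forms needs only finite variance, by truncation. So the last form is $\Sigma_{aa}x(\lambda)+o_\PP(1)$, which contradicts \eqref{super}.

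Choose $\delta$ and $b$ so that $(1-3\delta)\lambda-C/b>\lambda_++c$ for some $c>0$. We have found an event $\mathcal A_{a,J}$ that is independent of $(\xi_{ai})_{i\in J}$ and has probability tending to one, uniformly in $(a,J)$. By \eqref{lower}, it implies $\lambda_1>\lambda_++c$ whenever \eqref{event} holds.

Put $\pi=\bar F(b\sqrt n)$. Finite variance gives $n\pi\to0$. If $(\mathrm T_{2+2/k})$ fails, then $n^{k+1}\pi^k$ is bounded below along a subsequence. Let $\mathcal X$ count the pairs $(a,J)$ satisfying \eqref{event}, and let $\mathcal X'$ count those that also satisfy $\mathcal A_{a,J}$. Then $\E\mathcal X'\sim\E\mathcal X\asymp n^{k+1}\pi^k$. The rows are independent and $n\pi\to0$, so $\E\mathcal X^2\le(\E\mathcal X)^2+C\E\mathcal X$. Thus $\PP(\mathcal X'>0)\ge(\E\mathcal X')^2/\E\mathcal X^2$ is bounded below along the subsequence. This proves (c). \qed

\subsubsection{Proof of Theorem \ref{thm1}}

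After a rotation, $A=I$. Here $x_+=1/(1+\sqrt y)$ and $\kappa=(1+y^{-1/2})/2$. Part (a) follows from Theorem \ref{thm2}. Since $\alpha(y)=\max(2+2/k,8/3)$, so do the sufficiency in (b) and the necessity when $k\le3$. For the rest we may assume $k\ge4$, so that $y<1$, and we may assume $(\mathrm T_{2+2/k})$. We keep the setting of Step 6 above.

We work along a sequence of $n$ on which $\pi_n=\bar F(\sqrt n)$ satisfies
\begin{equation}\label{R}
\pi_n\ge cn^{-4/3},\qquad \bar F(x\sqrt n)\le Cx^{-3}\pi_n\quad(0<x\le1).
\end{equation}
Under the hypothesis of (c), this holds for all large $n$. It also holds along a subsequence whenever $(\mathrm T_{8/3})$ fails. To see this, take $u_l\to\infty$ with $u_l^{8/3}\bar F(u_l)\ge c$. Choose $u_l'\le u_l$ at which $u^3\bar F(u)$ is at least half its supremum over $[0,u_l]$. Then $u_l'\to\infty$ and $(u_l')^{8/3}\bar F(u_l')\ge c/2$, so $n=\lfloor(u_l')^2\rfloor$ works. From \eqref{R} we get, for large $n$,
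\begin{equation}\label{Rcons}
\chi\le C\varepsilon n^2\pi_n,\qquad cn^2\pi_n\le\E|T|\le C\varepsilon^{-3}n^2\pi_n .
\end{equation}

\step{Step 1. The effect of one huge entry}

We claim that, conditionally on $1\in T$,
\begin{equation}\label{incr}
n\big(e(\hh)-e(\hh^{(1)})\big)=f(|V_1|^2/p)+o_\PP(1).
\end{equation}
By exchangeability and Cauchy--Schwarz,
\[
\PP(\hh\notin\Omega\mid1\in T)=\frac{\E\,|T|\mathbf 1(\hh\notin\Omega)}{\E|T|}\to0 .
\]
Also, $\hh\in\Omega$ implies $\hh^{(1)}\in\Omega$. With common light data, the increment of $n\cE$ is bounded, by the proof of \eqref{ham}. So it suffices to find this increment up to $o_\PP(1)$.

With probability tending to one, $V_1$ has exactly one nonzero entry, at a uniform position. Put $x=|V_1|^2/p$ and $u=x/(2+x)$. Then $r_1=(1+x)(1+o_\PP(1))$, while a light first observation has $r_1=1+o_\PP(1)$. So the increment of $n\bar\omega$ is
\begin{equation}\label{dw}
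\frac2{2+x}-1+o_\PP(1)=-u+o_\PP(1).
\end{equation}

In computing $\ee(M)$ we may set $r_1=1$ in the sum defining $\omega$. Indeed, this changes each light $\omega_i'$ by $O(|r_i-1|/n)$, and the $o(n)$ heavy weights by factors $1+O(1/n)$. So $M$ changes by $o_\PP(n^{-1/2})$ in Frobenius norm, and \eqref{lip} applies. Both configurations now arise by adding one observation to a common configuration that has no first observation. Let $\tilde M$ and $\mathcal R$ refer to this common configuration.

By \eqref{Rdef}, $ng_M=\partial_\zeta\log\det\mathcal R^{-1}$. Suppose that adding the observation multiplies $\det\mathcal R^{-1}$ by $q(\zeta)+o_\PP(1)$, with $q(\zeta_+)$ bounded away from zero. These ratios are bounded and analytic near $\zeta_+$, so the approximation can be differentiated. Both minimizers tend to $\zeta_+$. Put $\mathsf b=1+sg$. The equation $\Phi'(\zeta_+)=0$ reads $g'\,\partial\Phi/\partial g=-\mathsf b^2$. Thus the increment of $n\ee(M)$ is
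\begin{equation}\label{env}
\big(-\mathsf b^2\,q'/(g'q)+s\mathsf b\,\Delta N\big)\big|_{\zeta=\zeta_+}+o_\PP(1),
\end{equation}
where $\Delta N\in\{0,1\}$ is the change in the number of light columns.

To compute $q$, we need $\mathcal R_{aa}\to g/y$ in probability for a uniform index $a$. The matrix $\mathcal R$ is within Frobenius distance $o(\sqrt n)$ of $(\zeta-M^*M^{*T})^{-1}$, and the matrix $M^*$ of \eqref{plain} now has i.i.d.\ entries. By the Schur complement formula, each diagonal entry of the latter resolvent converges in probability to the same constant. The trace shows that this constant is $g/y$. Put $\rho=g/\mathsf b$.

\emph{Adding a light observation.} The new column of $\tilde M$ has covariance $(1-s)I/n$, up to a vector of length $o_\PP(1)$. So $q=1-(1-s)g=\mathsf b-g$, and \eqref{env} tends to
\begin{equation}\label{addl}
\frac{(1-s)\mathsf b^2}{\mathsf b-g}+s\mathsf b=\frac1{1-\rho}.
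\end{equation}

\emph{Adding a heavy observation.} Put $v=\sqrt{d_1}\bx_1$. Then $|v|^2=y(1+u)+o_\PP(1)$. By the statement on $\mathcal R_{aa}$ and the concentration of quadratic forms, $v^T\mathcal Rv=(1+u)g+o_\PP(1)$. The matrix $P$ becomes $P+vv^T$, and $\tilde M$ becomes $\tilde M+\sqrt{s/\lambda}\,vw^T$, where $w\sim N(0,I/n)$ is independent. A $2\times2$ determinant gives the ratio
\[
\big(1-\sqrt{s/\lambda}\;v^T\mathcal R\tilde Mw\big)^2-\frac{v^T\mathcal Rv}\lambda\Big(\zeta+s\,w^T(I+\tilde M^T\mathcal R\tilde M)w\Big).
\]
Here $v^T\mathcal R\tilde Mw\to0$, and the form in $w$ tends to $1-y+\zeta g$. So $q=1-(1+u)\rho\,\Phi/\lambda_+$. Since $\rho'=g'/\mathsf b^2$, $\Phi(\zeta_+)=\lambda_+$ and $\Phi'(\zeta_+)=0$, the main term of \eqref{env} is
\begin{equation}\label{addh}
\frac{1+u}{1-(1+u)\rho}.
\end{equation}

The Mar\v{c}enko--Pastur equation for $F_s$ is $\zeta=y/g+(1-s)/(1-(1-s)g)$. Substituting it gives $\Phi=y/\rho+1/(1-\rho)$, with $0<\rho<1$. Hence $\rho(\zeta_+)=\sqrt y/(1+\sqrt y)<1/2$. In particular, $q(\zeta_+)$ is bounded away from zero in both cases. Combining \eqref{dw}, \eqref{addl} and \eqref{addh}, the increment of $n\cE$ is, up to $o_\PP(1)$,
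\[
\frac{1+u}{1-(1+u)\rho}-\frac1{1-\rho}-\lambda_+u=\frac{\lambda_+\sqrt y\,u^2}{1-\sqrt y\,u}=f(x).
\]
This proves \eqref{incr}.

\step{Step 2. Asymptotics}

Put $\mathcal S=n^{-1}\sum_{i\in T}f(|V_i|^2/p)$ and $v_n^2=y\,\E f(\xi^2/p)^2$. Since $f(x)\asymp\min(x^2,1)$, \eqref{R} gives $v_n^2\asymp\pi_n$. Apply the Efron--Stein inequality to $e(\hh)-\mathcal S$, as in \eqref{heavy}. By \eqref{incr}, bounded convergence and \eqref{Rcons},
\[
\Var\big(e(\hh)-\mathcal S\big)=o(\E|T|/n^2)=o(v_n^2).
\]
By \eqref{light} and \eqref{Rcons}, $\Var(\cE\mid\hh)\le C\varepsilon v_n^2$ on $\Omega$. The variable $\mathcal S$ is a sum of i.i.d.\ terms bounded by $C/n=o(v_n)$, and its variance is $v_n^2(1+O(\varepsilon))$. It is therefore asymptotically normal.

Insert these facts in \eqref{master}, and use \eqref{comp} and \eqref{red}. The law of $pK_n$ does not depend on $\varepsilon$, so we may let $\varepsilon\downarrow0$ by a diagonal argument. Suppose that $\sigma n^{-2/3}/v_n\to a\in[0,\infty)$, which can be arranged by passing to a subsequence. We obtain constants $c_n'\to\lambda_+$ such that
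\begin{equation}\label{final}
v_n^{-1}(\lambda_j-c_n')_{j\le m}\Rightarrow(\mathcal N+a\,\ai_j)_{j\le m},
\end{equation}
with $\mathcal N$ independent of $\ai$.

Under the hypothesis of (c), integration by parts gives $n^{\alpha/2}v_n^2\to v^2$. So \eqref{final} proves (c).

Finally, suppose that $(\mathrm T_{8/3})$ fails but the Tracy--Widom limit in (b) holds. Along the subsequence in \eqref{final} we then have $v_n^{-1}(\lambda_1-c_n)\Rightarrow a\ai_1$. The laws of $a\ai_1$ and $\mathcal N+a\ai_1$ would thus be translates of each other. Their variances differ, which is a contradiction. \qed

\subsection{Relationship Between the Two Theorems}

In both theorems, $2y\kappa$ is the critical size of an additive spike in a direction of largest population variance. Each observation adds at most $2y$, and Lemma \ref{coll} shows that the observations with huge entries together add at most $2y(k-1)$, for every $A$. If $A^TA$ is diagonal, a collision can be aligned with such a direction, so the condition is exact. For $\Sigma=I$, the displacement caused by a huge entry depends only on its size. This yields the function $f$ and the necessity of the exponent $8/3$.

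\section{Applications}
\subsection{Applications in Statistics}

\begin{enumerate}
\item \textbf{Testing for a factor.} Under Assumption A and $(\mathrm T_{2+2/k})$, Theorem \ref{thm2}(a) gives
\[
\frac{\lambda_1-\lambda_2}{\lambda_2-\lambda_3}\Rightarrow\frac{\ai_1-\ai_2}{\ai_2-\ai_3}.
\]
So Onatski's ratio \cite{On}, computed from $K_n$, is asymptotically pivotal under this null hypothesis. It needs no estimate of $\mu$, $\Sigma$ or the centering. It remains valid in the regime of Theorem \ref{thm1}(c), where $\lambda_1$ itself is not Tracy--Widom.

\item \textbf{Sample size needed for robustness.} Take $\Sigma=I$ and Student components with three degrees of freedom. The Tracy--Widom law fails for the sample covariance matrix at every $y$. For $K_n$ it holds when $y<1/9$. When $y>1/9$ and $y\ne1$, a spurious outlier appears with a probability that does not tend to zero. The threshold for this distribution is thus nine observations per variable.
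\end{enumerate}

\subsection{Future Research Directions}

\begin{enumerate}
\item \textbf{Critical ratios.} When $\kappa$ is an integer, our sufficient conditions hold, but we have not proved that $(\mathrm T_{2+2/k})$ is necessary. A collision of $\kappa$ entries is then exactly critical.
\item \textbf{Centering.} Without a moment of order above $10/3$, we have shown that the centering $c_n$ exists, but we have given neither a closed formula nor an estimator.
\item \textbf{The lower edge.} The smallest eigenvalues are not treated here. Their sharp tail condition may be different.
\end{enumerate}

\end{document}
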